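# Knowledge Distillation Decision Trees Converge without a Unique Optimal Split

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree distilled from a black-box model is a credible explanation only if it does not depend on the random pseudo-data used to grow it. Existing theorems on convergence to a single tree assume that the optimal splits are unique. We remove this assumption. For squared-error and entropy criteria, any fixed depth and every square-integrable teacher, our tree converges almost surely to one nonrandom tree whose splits are all exactly optimal. For bounded teachers, the probability of a wrong structure can be made to decay at any subexponential rate, and no method achieves an exponential rate for all of them. A threshold converges at rate $n^{-1}$ when its optimum is sharp and, under a nondegeneracy condition, only then. For every tree-ensemble teacher the entire tree attains this rate, while for general teachers no rate is possible. Our algorithm breaks ties at all levels jointly, and we prove that the choice at the root must depend on the deepest level.

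## 1 Introduction

Forests, kernel machines and neural networks predict well but are difficult to inspect. One way to explain such a model, called the teacher, is to label random inputs with it and fit a small decision tree to the resulting pseudo-data. Lu and Lee (2022) call this a knowledge distillation decision tree (KDDT). Since the tree is read as a description of the teacher, repeating the distillation should reproduce it.

Lu and Lee studied this question for one split. Their main theorem states that, if the optimal split is unique, the greedy split from $n$ uniform pseudo-samples converges to it in probability at rate $O(n^{-1})$. They call the behaviour under several optima split oscillation, and exclude it by assumption. Bastani et al. (2017) proved consistency of a whole tree, again assuming uniqueness at every node. Scornet et al. (2015, Lemma 3) allowed ties in additive models, but obtained convergence only to the *set* of optimal cuts, which permits oscillation. The tests of Zhou et al. (2018) and Zhou et al. (2022) stabilize a choice among finitely many candidates when the best one leads by a positive margin. For a single identified threshold, the known rates are $n^{-1}$ at a change point (Chan, 1993) and $n^{-1/3}$ in smooth noisy regression (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007).

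We show that oscillation can be eliminated for every teacher, throughout the tree, using the same uniform pseudo-data. To our knowledge this is the first such result. The algorithm has to change, since for the teacher $x_1+x_2$ ordinary greedy search cannot prefer either variable. The change costs nothing in regular cases, where our tree equals the greedy tree with probability tending to one. We also identify when the rate $n^{-1}$ holds. It does not follow from uniqueness alone, so the rate assertion of Lu and Lee needs an additional hypothesis.

Several ingredients are borrowed. Estimating a set of optimizers by near-optimizers follows Chernozhukov et al. (2007) and Blanchard and Jaffe (2022). Selecting a point through nested sets goes back to Kuratowski and Ryll-Nardzewski (1965), and deciding closed hypotheses in the limit appears in Dembo and Peres (1994). Our rate proofs use standard peeling (van der Vaart and Wellner, 1996, Section 3.2) and the concavity of impurity criteria (Fayyad and Irani, 1992; Breiman, 1996). Arbitrarily slow and near-exponential rates have counterparts for prediction risk (Devroye, 1982; Hanneke and Moran, 2026).

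Section 2 defines tree convergence and describes the results. Section 3 gives the algorithm, Section 4 treats common teachers, and Section 5 discusses limitations. The formal statements and all proofs are in Appendix A.

## 2 Distillation Trees with Tied Splits

### 2.1 Distillation Process

- **Covariates.** Each of $x_1,\dots,x_p$ is continuous with range $(0,1]$, or categorical with finitely many levels. The vector $X$ is uniform on the product space.
- **Teacher.** The teacher $f$ is measurable and takes values in a known closed convex set $\mathcal M\subset\mathbb R^\nu$. We put $Y=f(X)$ and assume $E|Y|^2<\infty$. In classification, $\mathcal M$ is the probability simplex and hard labels are its vertices.
- **Pseudo-data.** We observe the first $n$ terms of a sequence of independent copies $(X_i,Y_i)$.
- **Student.** The student is a tree of depth at most $D$, where $D$ is fixed and the root has depth $0$.

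### 2.2 Tree Structure Stability

#### 2.2.1 Prerequisites

(1) *Splitting criteria.* A *cell* is a product of nonempty intervals $(a,b]$ and nonempty sets of levels. With $W=(1,Y)$, put
$$Z(B)=E[W\,1\{X\in B\}],\qquad Z_n(B)=\frac1n\sum_{i=1}^nW_i\,1\{X_i\in B\}.$$
A *criterion* consists of a number $\gamma$ and a continuous function $g$ on the cone $\mathcal Z=\{(w,w\mu):w>0,\ \mu\in\mathcal M\}$.

A *decision* in a cell $A$ is either to stop or to split $A$ into cells $A^l,A^r$. A continuous split $(j,t)$ has $A^l=A\cap\{x_j\le t\}$, with $t$ interior to the $j$th side of $A$. A categorical split partitions one side into two nonempty parts. The losses are
$$L(A,\text{stop})=g(Z(A))-\gamma,\qquad L(A,s)=g(Z(A^l))+g(Z(A^r)).$$

A criterion is *standard* if $\gamma\ge0$ and $g(w,w\mu)=w\Phi(\mu)$, where $\Phi$ is one of the following.

- Regression: $\Phi(\mu)=-|\mu|^2$ on $\mathcal M=\mathbb R^\nu$. This is the sum of squared errors (SSE), up to a term that does not depend on the decision.
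- Classification: the Tsallis entropy $\Phi(\mu)=(1-\sum_c\mu_c^q)/(q-1)$ with $q>0$. It includes the Gini index ($q=2$) and Shannon entropy (the limit at $q=1$).

For a standard criterion, $g$ is locally Hölder, concave and positively homogeneous. Strict concavity of $\Phi$ gives
$$g(z+z')\ge g(z)+g(z'),\quad\text{with equality only if $z,z'$ have the same mean }\mu.\tag{1}$$
The general definition also covers the unweighted sums considered by Lu and Lee, for which $g(w,w\mu)=\Phi(\mu)$. For their mean squared error, recode the teacher as $(f,f^2)$ and take $\Phi(\mu)=\mu_2-\mu_1^2$.

(2) *Greedy search.* Let $L_n$ be $L$ with $Z_n$ in place of $Z$. The ordinary greedy tree minimizes $L_n$ at each node. Its candidate thresholds are the observed values in the cell that leave data in both children. Equal losses along a variable are resolved by taking the smallest threshold.

#### 2.2.2 Tree convergence

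**Definition 1 (Optimal tree).** A tree is *optimal* if every node $v$ of depth less than $D$ takes a decision that minimizes $L(A_v,\cdot)$ in its cell $A_v$. The set of optimal trees is denoted by $K$.

Optimality thus refers to each split in turn. The set $K$ may contain trees of different shapes, and it may be a continuum.

**Definition 2 (Tree convergence).** The *structure* of a tree is what remains when its continuous thresholds are erased. For two trees with the same structure, $d(T,T')$ is the largest difference between corresponding thresholds, or $0$ if there are none. Otherwise $d(T,T')=\infty$. Convergence of trees refers to $d$.

Theorem 1 shows that our tree $\hat T_n$ converges almost surely to a nonrandom $T^*\in K$ whenever $K$ is nonempty. For standard criteria, $K$ is always nonempty.

A natural alternative would treat nearly equal losses as tied and take the leftmost optimum at each node. The difficulty is that a child's loss inherits the error of its parent's threshold, which can decay more slowly than any preset tolerance. Theorem 5 rules out every such convention: a rule that converges for all teachers cannot choose its limiting root from the losses at the first $D-1$ levels alone.

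#### 2.2.3 Rates of convergence

**Definition 3 (Order of a split).** Suppose that a node $v$ of $T^*$ has cell $A$ and continuous split $(j,t_v)$. Put
$$\Delta(t)=L(A,(j,t))-L(A,(j,t_v)).$$
The split has *order* $\kappa\ge1$ if $\Delta(t)\ge c|t-t_v|^\kappa$ near $t_v$ for some $c>0$. It is *sharp* if it has order $1$.

This condition is local, so it allows ties with other variables and with distant thresholds.

We call $v$ *smooth* if $g$ is the restriction of a $C^2$ function near $z^l=Z(A^l)$ and $z^r=Z(A^r)$. For SSE and Gini, every node of every teacher is smooth. At a smooth node let
$$\xi=\nabla g(z^l)-\nabla g(z^r),\qquad \psi=\langle\xi,W\rangle .$$
Let $A_t$ be the part of $A$ in which $x_j$ lies between $t_v$ and $t$. We call $v$ *nondegenerate* if
$$\liminf_{t\to t_v}E[\psi^2\mid X\in A_t]>0.$$
For SSE and Gini, $\psi=|Y-\mu_l|^2-|Y-\mu_r|^2$, where $\mu_l,\mu_r$ are the child means. Table 1 summarizes the theory.

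*Table 1. Results. All upper bounds after the first row concern bounded teachers.*

| Setting | Conclusion | Theorem |
|---|---|---|
| Any teacher with $K\ne\emptyset$ | $\hat T_n\to T^*$ almost surely | 1 |
| Probability of a wrong structure | Any subexponential rate, which is best possible | 1, 5 |
| Smooth sharp split, at any depth | Rate $n^{-1}$, however slowly its ancestors converge | 2 |
| Smooth nondegenerate split | Rate $n^{-1}$ if and only if it is sharp | 2 |
| Tree ensemble, standard criterion | Rate $n^{-1}$ for the whole tree | 3 |
| Unique optimal tree, finite orders, standard criterion | $\hat T_n$ equals the greedy tree with probability tending to one | 4 |
| Infinitely differentiable teachers with a unique optimum | No common rate, for any method | 5 |

## 3 Algorithm for Constructing a Convergent KDDT

Choose positive integers $k=k_n\to\infty$ with $k_n=o(\log n)$, and put $\varepsilon_n=2^{-k/3}$. A cell, decision or tree is *on the grid* if its continuous endpoints or thresholds lie in $2^{-k}\mathbb Z$.

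Let $g_n^-(B)$ and $g_n^+(B)$ be the infimum and supremum of $g$ over $\{z\in\mathcal Z:|z-Z_n(B)|\le\varepsilon_n\}$. Infinite values are allowed. Substituting them for $g(Z(B))$ in $L$ defines $L_n^-$ and $L_n^+$.

**Definition 4 (Plausible tree).** A grid tree with decisions $s_v$ is *plausible* if
$$L_n^-(A_v,s_v)\le L_n^+(A_v,s)$$
for every node $v$ of depth less than $D$ and every grid decision $s$ in $A_v$. The set of plausible trees is $K_n$.

Each split is judged in the cell of the tree that contains it. No estimate of an ancestor's error is therefore needed.

**Definition 5 (Block).** For a structure with $r$ continuous thresholds, the valid threshold vectors form an open subset of $(0,1)^r$. A *block of generation* $m\ge1$ is a structure together with a closed dyadic cube of side $2^{-m}$ inside that set. We regard it as a compact set of trees. If $r=0$, the single tree counts as one block in every generation.

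List the blocks by increasing generation, then by increasing number of splits, and then in any fixed order. For a nonempty set $\mathcal T$ of trees, let $Q_1(\mathcal T)$ be the first block that meets $\mathcal T$. Let $Q_{i+1}(\mathcal T)$ be the first block of the next generation that lies in $Q_i(\mathcal T)$ and meets $\mathcal T$.

**Algorithm 1.**

1. Compute $K_n$. If it meets no block of generation at most $k$, return the tree with no splits.
2. Follow $Q_1(K_n),Q_2(K_n),\dots$ to generation $k$. Take any plausible tree in the last block as the *pilot*, with thresholds $\tilde t_v$.
3. Draw $\omega$ uniformly from $[1/k,2/k]$, independently of the data. Keep the pilot's structure. From the root downwards, refit each continuous threshold by greedy search in the current cell, restricted to the *window* $[\tilde t_v-\omega,\tilde t_v+\omega]$.
4. Return the refitted tree, or the pilot if some window contains no candidate. Call the result $\hat T_n$ and its thresholds $\hat t_v$.

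For a fixed depth and covariate space there are $2^{O(k)}=n^{o(1)}$ grid trees. The algorithm thus uses $O(n\log n)$ operations and $n^{o(1)}$ evaluations of $g_n^\pm$. The randomness of $\omega$ is needed only for the converse in Theorem 2.

## 4 Applications

### 4.1 Example for Tree Ensembles

A random forest or boosted tree model is constant on the cells of a finite partition. This remains true after a link function or a majority vote. Theorem 3 gives $d(\hat T_n,T^*)=O_p(n^{-1})$ for every such teacher and every standard criterion. Tied variables, pure children and nodes with zero gain are all allowed.

This is the resolution limit of uniform sampling. Two step functions whose jumps are $1/n$ apart produce the same pseudo-data with probability tending to $e^{-1}$.

### 4.2 Example for Networks and Kernel Machines

A ReLU network is piecewise polynomial on finitely many polytopes, and so is its hard-label classifier. Gaussian kernel regressors and networks with logistic activations are analytic. For these teachers, under SSE or Gini, Theorem 3 gives a polynomial rate for the whole tree. If every continuous split has order $2$, Theorem 2 gives $O_p(n^{-1/3})$ at all depths.

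For a two-class teacher with hard labels and the Gini criterion, nondegeneracy is automatic. Indeed, $\mu_l\ne\mu_r$ by part 1) of Theorem 1, so both possible values of $\psi$ are nonzero. For every such teacher, a threshold has rate $n^{-1}$ exactly when its split is sharp.

## 5 Discussion

Uniqueness of the optimal split is unnecessary for a reproducible explanation, provided that ties are resolved for the whole tree at once. Theorems 1, 2 and 4 never use the fact that $Y$ is a function of $X$. They therefore also hold for noisy responses under the same moment or boundedness conditions.

The results are asymptotic for each fixed teacher, and Theorem 5 shows that no sample size can serve all teachers. The cost of enumerating grid trees grows quickly with depth, and we make no claim about performance at moderate sample sizes. We also do not characterize the rate at degenerate splits that are not sharp.

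## Appendix A. Theorems and Proofs

Positive constants $c,C$ may depend on the teacher, the criterion, the covariate space and $D$. We write *w.h.p.* for "with probability tending to one". Let $\mathcal E_n$ be the event that $|Z_n(B)-Z(B)|\le\varepsilon_n/2$ for every grid cell $B$.

**Lemma 1 (Recognition of blocks).**

1) Almost surely, $\mathcal E_n$ holds for all large $n$. If $f$ is bounded, then $P(\mathcal E_n^c)\le\exp(-n2^{-k})$ for all large $n$.

2) For every block $Q$ there is a nonrandom $N$ such that, for $n\ge N$ and on $\mathcal E_n$, the block $Q$ meets $K_n$ if and only if it meets $K$.

*Proof.* 1) There are at most $C4^{pk}$ grid cells. Let $\bar k=o(i)$ be the largest $k_n$ with $2^{i-1}<n\le2^i$. If $\mathcal E_n$ fails for such an $n$, some cell $B$ on the grid of mesh $2^{-\bar k}$ satisfies
$$\max_{n\le2^i}n|Z_n(B)-Z(B)|>2^{i-2-\bar k/3}.$$
By Kolmogorov's maximal inequality and a union bound, this has probability at most $C4^{p\bar k}2^{-i+2\bar k/3}=2^{-i+o(i)}$. The Borel–Cantelli lemma applies.

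For bounded $f$, Hoeffding's inequality gives $P(\mathcal E_n^c)\le C4^{pk}\exp(-cn2^{-2k/3})$. This is eventually at most $\exp(-n2^{-k})$.

2) Suppose that $T\in Q\cap K$ and that $k$ exceeds the generation of $Q$. Rounding the thresholds of $T$ down gives a grid tree $T'\in Q$. Corresponding cells $A_v,A'_v$ have endpoints less than $2^{-k}$ apart. Hence every grid decision $s$ in $A'_v$ is also a decision in $A_v$.

If two cells $B,B'$ differ only by such rounding, the Cauchy–Schwarz inequality gives $|Z(B)-Z(B')|\le C2^{-k/2}\le\varepsilon_n/2$ for large $n$. On $\mathcal E_n$ we therefore have $g_n^-(B')\le g(Z(B))\le g_n^+(B')$. It follows that
$$L_n^-(A'_v,s'_v)\le L(A_v,s_v)\le L(A_v,s)\le L_n^+(A'_v,s),$$
so $T'\in K_n$.

Now suppose that $Q\cap K=\emptyset$ and that no suitable $N$ exists. For infinitely many $n$ there are then a sample in $\mathcal E_n$ and a tree $T_n\in Q\cap K_n$. Along a subsequence, $T_n\to T\in Q$.

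Fix a node $v$ of depth less than $D$ and a decision $s$ in $A_v(T)$. For large $n$, the rounding of $s$ is a grid decision in $A_v(T_n)$. Whenever grid cells $B_n$ converge to a cell $B$, we have $Z_n(B_n)\to Z(B)\in\mathcal Z$, and hence $g_n^\pm(B_n)\to g(Z(B))$. Passing to the limit in Definition 4 gives $L(A_v(T),s_v)\le L(A_v(T),s)$. Thus $T\in K$, a contradiction. ∎

**Theorem 1 (Tree convergence without uniqueness).** Suppose that $K\ne\emptyset$, which holds for every standard criterion. There is a nonrandom $T^*\in K$, not depending on $(k_n)$, with the following properties.

1) $T^*$ splits a node only when splitting is strictly better than stopping.

2) $d(\hat T_n,T^*)\to0$ almost surely. In particular, the structure is eventually that of $T^*$. The sample means in the leaves converge almost surely to the leaf means of $T^*$.

3) If $f$ is bounded, then for every $\eta>0$ and all large $n$,
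$$P\{d(\hat T_n,T^*)>\eta\}\le\exp(-n2^{-k_n}).$$
Here $k_n$ may tend to infinity arbitrarily slowly.

*Proof.* For a standard criterion, $|g(Z(B))|\le CE[(1+|Y|^2)1\{X\in B\}]$, which tends to zero with the volume of $B$. Thus $t\mapsto L(A,(j,t))$ extends continuously to the closed side of $A$. Its end values are $g(Z(A))\ge L(A,\text{stop})$. Every cell therefore has an optimal decision, and $K\ne\emptyset$.

For any criterion, $K$ meets each block in a closed set. Indeed, a decision available in a cell remains available in nearby cells, and the losses are continuous. The nested compact sets $K\cap Q_i(K)$ thus shrink to one tree $T^*\in K$.

1) Suppose that stopping is optimal at a node that $T^*$ splits. Pruning at that node gives another optimal tree. It lies in the projection of $Q_1(K)$ onto the remaining thresholds, which is a block of the same generation with fewer splits. This contradicts the choice of $Q_1(K)$.

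2) and 3) Fix $i$. The blocks $Q_1(K),\dots,Q_i(K)$ are determined by which of finitely many blocks meet $K$. By Lemma 1, for all large $n$ the algorithm selects these same blocks on $\mathcal E_n$. The pilot then lies in $Q_i(K)$, and
$$d(\hat T_n,T^*)\le\operatorname{diam}Q_i(K)+2/k.$$
Since $i$ is arbitrary, the assertions about $d$ follow from part 1) of Lemma 1. The leaf means converge because $\sup_B|Z_n(B)-Z(B)|\to0$ almost surely, by the Glivenko–Cantelli theorem for cells with an integrable weight. ∎

From here through Theorem 4, $f$ is bounded and $K\ne\emptyset$. Fix a node $v$ as in Definition 3, and abbreviate $(j,t)$ to $t$. Let $\hat A$ be its cell in $\hat T_n$. Let $\delta_n$ be the largest threshold error among its ancestors, or $0$ if none has a continuous split. Theorem 1 gives $\delta_n\to0$. Put
$$\Delta_n(t)=L_n(\hat A,t)-L_n(\hat A,t_v),\qquad R_n(h)=\sup_{B\subset\{|x_j-t_v|\le h\}}|Z_n(B)-Z(B)|,$$
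where the supremum is over cells.

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a pointwise measurable VC-subgraph class with envelope $F$, the expected supremum of $|P_n-P|$ is at most $C\|F\|_{L^2(P)}/\sqrt n$, where $C$ depends only on the VC index.

Applied to the coordinates of $W1\{X\in B\}$, it gives $ER_n(h)\le C\sqrt{h/n}$. Apply Markov's inequality on each range $2^i\rho\le h<2^{i+1}\rho$ and sum over $i\ge0$. For $\theta,\rho>0$ and $\kappa\ge1$, this yields
$$P\{R_n(h)>\theta h^\kappa\text{ for some }h\ge\rho\}\le C\theta^{-1}n^{-1/2}\rho^{1/2-\kappa}.\tag{2}$$

Define
$$H(u,u',y)=g(u+y)+g(u'-y)-g(u)-g(u').$$
For a cell $B$ near $A$, let $B^l,B^r$ be its children at $t_v$, and let $B_t$ be its part between $t_v$ and $t$. Then
$$L(B,t)-L(B,t_v)=H\big(Z(B^l),Z(B^r),\pm Z(B_t)\big),\tag{3}$$
with the sign of $t-t_v$. The same identity holds for $L_n$ and $Z_n$.

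**Lemma 2 (Local expansion).** Let $v$ be smooth. Suppose that $B$ has the same categorical sides as $A$ and endpoints within $\delta$ of those of $A$. Put $h=|t-t_v|$. If $\delta$ and $h$ are small enough, then
$$|L(B,t)-L(B,t_v)-\Delta(t)|\le C\delta h.\tag{4}$$
If $R_n(1)$ is also small enough, then
$$|L_n(B,t)-L_n(B,t_v)-\Delta(t)|\le CR_n(h)+C(\delta+R_n(1))h.\tag{5}$$
Moreover, near $(z^l,z^r,0)$,
$$|H(u,u',y)-\langle\xi,y\rangle|\le C|y|\big(|y|+|u-z^l|+|u'-z^r|\big).\tag{6}$$

*Proof.* We have
$$H(u,u',y)=\int_0^1\langle\nabla g(u+\theta y)-\nabla g(u'-\theta y),\,y\rangle\,d\theta .$$
This gives (6). It also shows that $H$ is Lipschitz in $y$, and Lipschitz in $(u,u')$ with constant $C|y|$.

Since $f$ is bounded, $|Z(A_t)|\le Ch$ and $|Z(B_t)-Z(A_t)|\le C\delta h$. The vectors $Z(B^l),Z(B^r)$ are within $C\delta$ of $z^l,z^r$. Hence (3) gives (4). Replacing $Z$ by $Z_n$ changes the first two arguments of $H$ by at most $R_n(1)$ and the third by at most $R_n(h)$. This gives (5). ∎

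The factor $h$ in (4) is what protects a sharp split from the errors of its ancestors.

We record two facts about candidate thresholds. First, every window contains a candidate w.h.p., because the cells converge and $R_n(1)=o_p(1/k)$. Second, for nonrandom $t$ tending to $t_v$, let $t^-$ be the largest observed value of $x_j$ in $\hat A$ that does not exceed $t$. Then $\Delta_n(t^-)=\Delta_n(t)$ and $t-t^-=O_p(n^{-1})$. The last bound holds because $\hat A$ contains w.h.p. a fixed cell whose $j$th side has $t_v$ in its interior.

**Lemma 3 (Accuracy of the pilot).** Assume either that

(a) $v$ is smooth and sharp, or that

(b) $g$ is locally Hölder, and $v$ and all continuous splits above it have finite order.

Then w.h.p. $|\tilde t_v-t_v|\le1/(2k)$ and $\Delta_n(\hat t_v)\le0$.

*Proof.* Work on $\mathcal E_n$, where the pilot converges to $T^*$. Let $\tilde A$ be its cell at $v$, and let $\tilde\delta_n$ be its largest threshold error above $v$. Let $\alpha$ be a Hölder exponent of $g$ near $z^l,z^r$. Plausibility, applied with the rounding of $t_v$ as competitor, gives
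$$L(\tilde A,\tilde t_v)\le L(\tilde A,t_v)+C\varepsilon_n^\alpha .$$

In case (a) we may take $\alpha=1$, and (4) gives $(c-C\tilde\delta_n)|\tilde t_v-t_v|\le C\varepsilon_n$.

In case (b), $c|\tilde t_v-t_v|^\kappa\le\Delta(\tilde t_v)\le C(\varepsilon_n+\tilde\delta_n)^\alpha$. Induction along the path bounds the error by $C\varepsilon_n^b$ for some $b>0$.

In both cases the error is $o(1/k)$. The window thus contains $t_v^-$ w.h.p., and $\Delta_n(\hat t_v)\le\Delta_n(t_v^-)=0$. ∎

**Theorem 2 (Rate of a continuous split).** Let $f$ be bounded and let $v$ be smooth.

1) If the split is sharp, then $\hat t_v-t_v=O_p(n^{-1})$.

2) If $v$ is nondegenerate and $\hat t_v-t_v=O_p(n^{-1})$, then the split is sharp.

3) If condition (b) of Lemma 3 holds and the split has order $\kappa>1$, then
$$|\hat t_v-t_v|\le C\delta_n^{1/(\kappa-1)}+O_p\big(n^{-1/(2\kappa-1)}\big).$$

*Proof.* 1) and 3) Let $h=|\hat t_v-t_v|$ and $\beta_n=\delta_n+R_n(1)$. Both tend to zero. By Lemma 3 and (5), w.h.p.
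$$ch^\kappa\le CR_n(h)+C\beta_nh .$$
Apply (2) with $\theta=c/(2C)$ and $\rho=Mn^{-1/(2\kappa-1)}$. Outside an event of probability $O(M^{1/2-\kappa})+o(1)$, either $h<\rho$ or $h^{\kappa-1}\le C\beta_n$. For $\kappa=1$, the second alternative fails w.h.p. For $\kappa>1$, it gives the stated bound, because $R_n(1)^{1/(\kappa-1)}=O_p(n^{-1/(2\kappa-2)})$.

2) Suppose that the split is not sharp. There are then $u_m\to t_v$ with $h_m=|u_m-t_v|>0$ and $\Delta(u_m)=o(h_m)$. We may assume $u_m>t_v$, since the other side only changes the sign of $\psi$. By (6), $E[\psi1\{X\in A_{u_m}\}]=o(h_m)$.

Fix $M\ge1$, then a large $\Lambda>M$, and take $n=\lceil\Lambda/h_m\rceil$. The constants below do not depend on $M$ or $\Lambda$. The sum
$$\Sigma=\sum_{i\le n}\psi_i1\{X_i\in A_{u_m}\}$$
has bounded summands and mean $o(1)$. By nondegeneracy, its variance is at least $c\Lambda$. The Berry–Esseen theorem gives, for large $m$,
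$$P\{\Sigma\le-\Lambda^{1/4}\}\ge\tfrac12-C\Lambda^{-1/4}.$$

Let $N(h)$ count the sample points with $|x_j-t_v|\le h$, so that $EN(h)\le2nh$. On $\{\delta_n\le\eta\}$, the sets $\hat A_{u_m}$ and $A_{u_m}$ differ only inside a nonrandom set of volume at most $C\eta h_m$. Since $\eta$ is arbitrary, they contain the same sample points w.h.p. Also, $N(h_m)=O_p(1)$. Equations (3) and (6) now give
$$n\Delta_n(u_m)=\Sigma+o_p(1),\qquad \sup_{|t-t_v|\le M/n}n|\Delta_n(t)|\le CN(M/n)\quad\text{w.h.p.}$$
By Markov's inequality, $u_m^-$ has strictly smaller empirical loss than every $t$ within $M/n$ of $t_v$ with probability at least $\frac12-CM\Lambda^{-1/4}-o(1)$.

Since $\omega$ is uniform and independent of the data, an endpoint of the window lies within $n^{-1/2}$ of $t_v$ with probability at most $4kn^{-1/2}$. Hence, w.h.p., a window containing a point within $M/n$ of $t_v$ also contains $u_m^-$. Taking $\Lambda$ large gives
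$$\limsup_nP\{n|\hat t_v-t_v|>M\}\ge\tfrac13$$
for every $M$. The error is therefore not $O_p(n^{-1})$. ∎

**Theorem 3 (Whole-tree rates for common teachers).**

1) If $f$ is constant on the cells of a finite partition and the criterion is standard, then $d(\hat T_n,T^*)=O_p(n^{-1})$.

2) Let the criterion be standard SSE or Gini. Suppose that, for each value of the categorical covariates, $f$ is piecewise polynomial on finitely many polytopes or analytic on a neighbourhood of the closed cube. Then $d(\hat T_n,T^*)=O_p(n^{-b})$ for some $b>0$.

*Proof.* 1) We first show that every continuous split of $T^*$ is sharp. The two sides of $t_v$ are symmetric, so consider $t=t_v+h$ with $h>0$.

There are $\eta>0$ and $e\in\mathcal Z$ such that $Z(A_{t_v+h})=he$ for $h\le2\eta$. The function $\Delta(t_v+h)=H(z^l,z^r,he)$ is concave and nonnegative on $[0,\eta]$.

Suppose that it vanishes identically. Then the concave functions $g(z^l+he)$ and $g(z^r-he)$ are both affine in $h$. By homogeneity and (1), the vectors $z^l,e,z^r$ have the same mean. The split then has loss $g(Z(A))\ge L(A,\text{stop})$, contrary to Theorem 1.

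After decreasing $\eta$, we thus have $H(z^l,z^r,\eta e)>0$, and concavity gives sharpness. In particular, condition (b) of Lemma 3 holds at every continuous split.

Entropy need not be differentiable when a class is absent from a child, so we finish without using Theorem 2. By induction on depth, assume $\delta_n=O_p(n^{-1})$. Lemma 3 gives $|\hat t_v-t_v|\le3/k$ and $\Delta_n(\hat t_v)\le0$ w.h.p.

On $\{\delta_n\le M/n\}$, the parts of $\hat A$ and $A$ with $|x_j-t_v|\le3/k$ differ only inside a nonrandom set of volume at most $CM/(kn)$. They therefore contain the same sample points w.h.p. Thus, for $0<h\le3/k$,
$$\Delta_n(t_v+h)=H(\hat z^l,\hat z^r,he_n(h)),\qquad e_n(h)=Z_n(A_{t_v+h})/h,$$
where $\hat z^l=Z_n(\hat A^l)\to z^l$ and $\hat z^r=Z_n(\hat A^r)\to z^r$. By (2), $|e_n(h)-e|\le\theta$ for all such $h\ge M/n$, outside an event of probability at most $C/(\theta\sqrt M)$.

For small fixed $\theta$, the vectors $\hat z^l+\eta e_n(h)$ and $\hat z^r-\eta e_n(h)$ then lie in $\mathcal Z$ for large $n$. Only the second needs checking. Its first coordinate is positive because $A^r$ contains $A_{t_v+2\eta}$. In classification, the same argument covers each class with $e_c>0$. A class with $e_c=0$ is absent from $A_{t_v+2\eta}$, so its coordinate in $e_n(h)$ is zero.

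Concavity and continuity now give, for small enough $\theta$,
$$\Delta_n(t_v+h)\ge\frac h\eta\,H(\hat z^l,\hat z^r,\eta e_n(h))>0\qquad(M/n\le h\le3/k).$$
Hence $\limsup_nP\{n|\hat t_v-t_v|\ge M\}\le C/\sqrt M$. This completes the induction.

2) Rescale the $j$th side of $A$ to $(0,1]$, and let $\mu_A$ be the mean of $Y$ in $A$. The *gain* of the split at $u$, meaning $g(Z(A))-L(A,u)$ divided by the volume of $A$, equals
$$\frac{|F(u)|^2}{u(1-u)},\qquad F(u)=E[(Y-\mu_A)1\{X_j\le u\}\mid X\in A].\tag{7}$$
Its maximum $G$ is positive by Theorem 1.

The integral of a polynomial over the part of a polytope with $x_j\le u$ is piecewise polynomial in $u$. Thus, on each one-sided neighbourhood of the optimum, $F$ agrees with a function analytic on an open interval containing $[0,1]$. For this extension, $Gu(1-u)-|F(u)|^2$ is negative when $u<0$. It is not identically zero, so it vanishes to finite order at the optimum.

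Every continuous split therefore has finite order. Applying Theorem 2 from the root downwards proves the claim. ∎

**Theorem 4 (Agreement with greedy search).** Let $f$ be bounded, let the criterion be standard, and suppose that $K=\{T^*\}$. Then the ordinary greedy tree $T_n^\circ$ converges to $T^*$ almost surely and satisfies Theorem 2. If every continuous split has finite order, then $P\{\hat T_n=T_n^\circ\}\to1$.

*Proof.* Any optimal decision can be completed to an optimal subtree, so each node of $T^*$ of depth less than $D$ has a unique optimal decision. The end value $g(Z(A))$ of a continuous side is strictly larger than the optimal loss. Otherwise (1) would make every split of that side optimal.

Put $g(0)=0$. Since $f$ is bounded, $g$ is uniformly continuous on a compact set containing all values of $Z$ and $Z_n$. Convergence of a cell therefore implies uniform convergence of its empirical losses. By induction on depth, $T_n^\circ\to T^*$ almost surely. The proof of Theorem 2 now applies with the whole side as the window.

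Suppose that all orders are finite. Let $t_v^\circ$ be the greedy threshold and $\delta_n^\circ$ the largest error above it. Hölder continuity gives, w.h.p.,
$$c|t_v^\circ-t_v|^\kappa\le C(R_n(1)+\delta_n^\circ)^\alpha .$$
By induction all these errors are $O_p(n^{-b})$ for some $b>0$. By Lemma 3, each greedy threshold lies w.h.p. in the corresponding window. Starting from the root, the two searches then see the same cells and return the same thresholds. ∎

For the last theorem, a *procedure* is any sequence of rules, possibly randomized, whose $n$th member evaluates the teacher at no more than $n$ adaptively chosen points and returns a tree. An *$r$-dimensional marginal* of $f$ is obtained by integrating out all but $r$ covariates. These marginals determine all losses at nodes of depth less than $r$.

**Theorem 5 (Limits on every procedure).** Use SSE with $\gamma=0$, real-valued teachers and continuous covariates.

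1) Let $p=D=1$. For every procedure $(T_n)$ and every positive sequence $r_n\to0$, there is a $C^\infty$ teacher with a unique optimal tree $T^*$ such that
$$\limsup_nP\{d(T_n,T^*)>r_n\}=1.$$

2) Let $D\ge2$ and $p=D+1$. Suppose that a procedure converges in probability to a nonrandom optimal tree $T(f)$ for every $C^\infty$ teacher $f$. Then there are two such teachers with identical $(D-1)$-dimensional marginals whose limit trees have different root splits.

3) Let $p=3$ and $D=1$. No procedure has the following property: for every continuous teacher, there are $c>0$ and an optimal tree whose structure is returned with probability at least $1-e^{-cn}$ for all large $n$.

Our limit $T^*$ depends only on the $D$-dimensional marginals, so the number $D-1$ in part 2) cannot be increased.

*Proof.* Parts 1) and 2) use two operations.

*Hiding.* Fix a teacher, a budget $n$, an event $\mathcal A$ concerning the output, an interval $I$ and $\theta>0$. Take more than $n/\theta$ disjoint closed subintervals of the interior of $I$, as short as desired. In any run, the first coordinates of the queries meet at most $n$ of them. Hence one of them, $J$, satisfies
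$$P\{\mathcal A\text{ and no query has }x_1\in J\}\ge(1-\theta)P(\mathcal A).$$
Changing the teacher only on $\{x_1\in J\}$ does not affect these runs. After any such change, $\mathcal A$ keeps at least the fraction $1-\theta$ of its probability.

*Lifting.* For a function $a\ge0$, put
$$m_a(t)=\frac{d}{dt}\big[a(t)\sqrt{t(1-t)}\big].$$
For the functions $a$ used below, $m_a$ has integral zero. By (7), the gain of this teacher at $t$ is $a(t)^2$.

Let $a_0(t)=\{\min(t,1-t)/\max(t,1-t)\}^{1/2}$, for which $m_{a_0}$ equals $1$ to the left of $1/2$ and $-1$ to the right. Choose a smooth $\chi$ such that $\chi(u)=u$ for $u\le1-2\eta$, $0<\chi'(u)\le1$ for $u<1-\eta$, and $\chi$ is constant for $u\ge1-\eta$. Put $a_1=\chi\circ a_0$.

The function $m_{a_1}$ is smooth and bounded uniformly in small $\eta$. It differs from $m_{a_0}$ only within $O(\eta)$ of $1/2$. The maximizers of $a_1$ form an interval $I_1$. Fix $\eta$ so small that $I_1\subset(0.4,0.6)$, $\max a_1^2>0.9$, and $m_{a_1}$ has variance less than $0.01$ on $(0,t]$ for all $t\in I_1$.

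Suppose that the maximizers of $a_i$ form an interval $I_i$. To *lift* on an interval $J_i\subset I_i$, add a smooth nonzero bump $\beta_i\ge0$, supported in $J_i$, whose maximizers form an interval $I_{i+1}$ of positive length. Then $a_{i+1}=a_i+\beta_i$ is maximal exactly on $I_{i+1}$, which lies in the interior of $J_i$.

We always take $|J_i|\le2^{-i}$. Every bump at stage $i$ has $C^i$ norm at most $\zeta2^{-i}$, where $\zeta<0.1$ is small enough to keep the above variances below $0.02$. The limit $a$ then gives a $C^\infty$ teacher $m_a$. Its only maximizer is the point of $\bigcap_iI_i$.

1) At stage $i$, choose $i$ disjoint closed subintervals of $I_i$. Choose $n_i>n_{i-1}$ so that their mutual distances exceed $2r_{n_i}$, and run the procedure on $m_{a_i}$ with budget $n_i$.

For one of the subintervals, say $I'$, the output has a threshold within $r_{n_i}$ of $I'$ with probability at most $1/i$. Hide $J_i\subset I'$ for the complementary event, with $\theta=1/i$, and lift on $J_i$.

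The limit teacher agrees with $m_{a_i}$ outside $J_i$, and its optimum lies in $J_i$. For this teacher, $P\{d(T_{n_i},T^*)>r_{n_i}\}\ge(1-1/i)^2$ for every $i$.

2) Let $\ell(x)=2x-1$. Set $b_D=b_{D+1}=1$. If $D\ge3$, also choose $3/2\ge b_2>\dots>b_{D-1}>1$. For smooth $\phi$ supported in $J_0=[0.4,0.6]$ with $|\phi|\le0.1$, define
$$f_{a,\phi}(x)=m_a(x_1)+\sum_{j=2}^{D+1}b_j\ell(x_j)+\phi'(x_1)\prod_{j=2}^D\ell(x_j).$$
Each of the $D$ factors in the last term has integral zero. The $(D-1)$-dimensional marginals therefore do not depend on $\phi$.

The best gain from $b_j\ell(x_j)$ is $b_j^2/4\in[1/4,9/16]$, attained at $1/2$. Once that variable has been halved, its best gain is $b_j^2/16<1/4$. Every optimal tree thus splits the root on $x_1$, at a maximizer $t$ of $a$.

Follow the left branch once and then the right branch $D-2$ times. Along this path, further splits of $x_1$ gain less than $0.02$. The path therefore halves $x_2,\dots,x_{D-1}$ in turn and reaches a node $v$ with cell
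$$(0,t]\times(1/2,1]^{D-2}\times(0,1]^2.$$
In this cell, the last term of $f_{a,\phi}$ affects only the gain of $x_D$. The best gains of $x_D$ and $x_{D+1}$ are
$$\tfrac14\big(1+2^{2-D}\phi(t)/t\big)^2\qquad\text{and}\qquad\tfrac14 .$$
So $v$ splits on $x_D$ if $\phi(t)>0$, and on $x_{D+1}$ if $\phi(t)<0$.

Suppose that the conclusion fails. The root threshold of $T(f_{a,\phi})$ is then a function $\sigma(a)$ of $a$ alone. We construct $(a_i,\phi_i)$ with $\phi_i=0$ on $I_i$, starting from $\phi_1=0$. Stage $i$ has three steps.

- Obtain $\phi_{i+1}$ by adding to $\phi_i$ a bump supported in $J_{i-1}$. Choose it to have sign $(-1)^i$ at $\sigma(a_i)$ and to vanish on some subinterval $I'$ of $I_i$.
- The tree $T(f_{a_i,\phi_{i+1}})$ splits $v$ on $x_D$ for even $i$, and on $x_{D+1}$ for odd $i$. Choose $n_i>n_{i-1}$ so that the procedure returns this variable at $v$ with probability at least $0.9$.
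- Hide $J_i\subset I'$ for this event with $\theta=0.1$, and lift $a_i$ on $J_i$. Then $\phi_{i+1}=0$ on $I_{i+1}$.

The limit teacher is $C^\infty$ and agrees with $f_{a_i,\phi_{i+1}}$ outside $\{x_1\in J_i\}$. For this teacher, the procedure returns $x_D$ at $v$ with probability at least $0.8$ along the even $i$. It returns $x_{D+1}$ with probability at least $0.8$ along the odd $i$. This contradicts convergence.

3) Suppose that such a procedure exists. Consider
$$f_w(x)=(1+w(x_1))\ell(x_2)+\ell(x_3)$$
for continuous $w$. The best gains of the three variables are $0$, $(1+\int w)^2/4$ and $1/4$. We construct $w_i$ with $\int w_i=0$, starting from $w_3=0$ and $J_3=[0,1]$.

At stage $i\ge3$, take a nonzero continuous $\beta$ supported in $J_i$ with $0\le\beta\le2^{-i}/i$. Put $\bar w_i=w_i+(-1)^i\beta$. The unique optimal variable for $f_{\bar w_i}$ is $x_2$ for even $i$ and $x_3$ for odd $i$. Choose $n=n_i>n_{i-1}$ so that the procedure returns it with probability at least $1/2$.

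Divide $J_i$ into $2ni$ equal open intervals, and let $U$ be the union of a uniformly chosen set of $2n$ of them. Any $n$ given points avoid $U$ with probability at least
$$\prod_{r=0}^{n-1}\Big(1-\frac{2n}{2ni-r}\Big)\ge(1-2/i)^n.$$
By averaging, there is a fixed $U$ such that, with probability at least $\frac12(1-2/i)^n$, the procedure returns the optimal variable and makes no query with $x_1\in U$.

Since $|U|=|J_i|/i$, there is a continuous $\bar\beta$ supported in $U$ with $\int\bar\beta=\int\beta$ and $0\le\bar\beta\le2^{1-i}$. Put $w_{i+1}=\bar w_i-(-1)^i\bar\beta$, and choose a closed interval $J_{i+1}\subset U$.

The functions $w_i$ converge uniformly to a continuous $w$, which agrees with $\bar w_i$ outside the set $U$ of stage $i$. For $f_w$, the procedure therefore returns $x_2$ along the even $i$, and $x_3$ along the odd $i$, each with probability at least
$$\tfrac12(1-2/i)^{n_i}=e^{-o(n_i)}.$$
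No single structure can then have exponentially small failure probability. ∎
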